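# Look Past the Residual: Minimax-Optimal Query Reconstruction from Inner-Product Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

MemPursuit (Feng and Fan, 2026) builds an agent's context by searching $K$ times for the memory best aligned with the residual of a convex reconstruction of the query. We determine how much any other choice of search directions can improve its worst-case reconstruction loss. For unit-norm embeddings of unrestricted dimension and no ridge penalty, the smallest worst-case excess loss achievable with $K$ inner-product searches is exactly $\Gamma_K=\cot^2(K\theta)$, where $\theta\in(0,\pi/(2K))$ solves $\sin K\theta=\cos^K\theta$. Asymptotically, $\Gamma_K\sim\pi^2/(4K)$. An explicit reader, SpiralPursuit, attains this value for every $K$, and randomization cannot improve it. In the same setting, MemPursuit with exact refits has worst-case excess $(4+o(1))/K$. Changing its search directions can therefore gain an asymptotic factor of $16/\pi^2\approx1.62$, and no more. SpiralPursuit needs the budget in advance, but a reader with nested contexts achieves $3.4/K$ for large $K$.

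## 1 Introduction

An agent with a large memory store usually reaches it through a vector index. It submits a direction and receives the stored embedding with the largest inner product. Pointwise retrieval submits the query for every context slot. MemPursuit (Feng and Fan, 2026) projects the query onto the convex hull of the memories selected so far and searches along the residual. Its authors report higher answer accuracy, prove a coverage guarantee for clustered facts, and give a certificate for the remaining reconstruction error. They leave open how large that error can be after $K$ selections, and whether the residual is the best direction to search.

A small example shows that it need not be. Let the query be $e_1\in\mathbb R^3$, and store $e_2$, $-(e_1+e_2)/\sqrt2$, $e_3$ and $-e_3$, with ties resolved in this order. The smallest squared reconstruction error is $1$. With two slots, MemPursuit selects $e_2$, searches along $e_1-e_2$, and receives the second memory. Its error is $1+1/\sqrt2$. Searching along $e_1-\frac12e_2$ returns $e_3$ and gives error $3/2$. We will see that subtracting half of the first memory is minimax optimal for two slots.

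We solve this problem for every budget. The best earlier bounds known to us place the optimal worst-case excess between $1/K$ (Jaggi, 2013; Lan, 2013) and $4/K$ (Lee et al., 1996). For MemPursuit itself, the standard Frank–Wolfe analysis gives $16/K$. Our three contributions, stated here for unit-norm embeddings and no ridge penalty, are as follows.

- **An exactly optimal reader.** SpiralPursuit guarantees excess $\Gamma_K\sim\pi^2/(4K)$ using two running sums. No reader limited to $K$ searches has a better dimension-independent guarantee, even with randomization and any fixed number of results per search.
- **The sharp constant for MemPursuit.** Its worst-case excess is $(4+o(1))/K$. The lower bound comes from a chain of distractors that MemPursuit follows for the whole budget.
- **An improvement that keeps contexts nested.** Subtracting a weighted average of earlier results from the query, and refitting only at the end, gives $3.4/K$ for large $K$. Feeding the refit back into the search is thus strictly worse in the worst case.

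## 2 Preliminaries

### 2.1 Reconstruction loss and excess

A pool $\mathcal C$ is a finite ordered list of at least $K$ memories with unit embeddings $f(m)\in\mathbb R^d$. We write $q$ for the unit embedding of the query. For nonempty $S\subseteq\mathcal C$ and a ridge coefficient $\lambda\ge0$, define

$$
J_\lambda(S)=\min_{\alpha\ge0,\ \sum_{m\in S}\alpha_m=1}\Big\|q-\sum_{m\in S}\alpha_mf(m)\Big\|^2+\lambda\|\alpha\|^2,
\qquad E_\lambda(S)=J_\lambda(S)-J_\lambda(\mathcal C).
$$

The loss $J_\lambda$ is twice the objective of Feng and Fan. The *excess* $E_\lambda$ is twice the quantity bounded by their certificate. Their experiments use $\lambda=10^{-10}$.

### 2.2 Memory reading as a sequence of probes

A *probe reader* is given $q$, $K$ and $\lambda$. In round $t=1,\dots,K$, it submits a vector $p_t$ and receives the embedding of an unselected memory maximizing $\langle f(m),p_t\rangle$. That memory joins the context $S_t$. Ties follow the order of the pool. The reader may use randomness and unlimited computation, but it learns about the pool only through these answers. It is *nested* if its probes do not depend on $K$.

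Pointwise Top-$K$ is the nested reader with $p_t=q$. MemPursuit is the nested reader with $p_1=q$ and $p_{t+1}=q-\sum_m\alpha_mf(m)$, where $\alpha$ attains $J_\lambda(S_t)$. We assume exact refits and no early stopping.

The *worst-case excess* of a reader is the supremum of $\mathbb E\,E_\lambda(S_K)$ over dimensions, queries and pools.

## 3 SpiralPursuit

### 3.1 Coefficients on a spiral

On $[0,\pi/(2K)]$, the function $\sin K\theta$ increases from $0$ to $1$, while $\cos^K\theta$ decreases from $1$. There is therefore a unique $\theta\in(0,\pi/(2K))$ with $\sin K\theta=\cos^K\theta$. Put $\tau=\tan\theta$ and

$$
\Gamma_K=\cot^2(K\theta)=(1+\tau^2)^K-1. \tag{1}
$$

For example, $\Gamma_1=1$, $\Gamma_2=9/16$, $\Gamma_{10}\approx0.154$ and $\Gamma_{20}\approx0.086$. Define real coefficients $a_t,b_t$ by

$$
a_t+ib_t=\tau(1+i\tau)^{K-t},\qquad t=1,\dots,K. \tag{2}
$$

These points lie on a logarithmic spiral. Their arguments $(K-t)\theta$ lie in $[0,\pi/2)$, so $a_t>0$ and $b_t\ge0$.

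### 3.2 Probing and updating

We describe the reader for $\lambda=0$. Starting from $u_0=v_0=0$, round $t$ submits

$$
p_t=q-u_{t-1}-\frac{b_t}{a_t}\,v_{t-1}. \tag{3}
$$

After the answer joins the context, let $x_t$ be an embedding in $S_t$ with the largest inner product with $p_t$. Update

$$
u_t=u_{t-1}+a_tx_t,\qquad v_t=v_{t-1}+b_tx_t. \tag{4}
$$

The output is $S_K$. For $\lambda>0$, the same rule runs on the lifted embeddings of Appendix A.1.

### 3.3 From probes to a reconstruction guarantee

The coefficients make all inner products between different $x_t$ cancel in the analysis. Only their squared norms remain, with total weight $\Gamma_K$.

**Proposition 1 (Reconstruction guarantee).** *For every $K\ge1$, $\lambda\ge0$, query and pool, SpiralPursuit satisfies $E_\lambda(S_K)\le(1+\lambda)\Gamma_K$. Moreover,*

$$
\frac{\pi^2}{4(\sqrt K+1)^2}\le\Gamma_K\le\frac{\pi^2}{4K}.
$$

The preset weights $a_t$ already achieve this bound, so no refit is needed. Appendix A contains all proofs.

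### 3.4 Complexity analysis

Each round needs one search, a comparison with the selected memories, and two vector updates. With linear scans over $P$ candidates, the total cost is $O(KPd)$ arithmetic operations once the coefficients are known. Feng and Fan report $O(P^2d+KP^2+K^4)$ for their implementation of MemPursuit.

## 4 Worst-Case Comparisons

Table 1 summarizes the comparisons in this section.

**Table 1.** Worst-case excess for unit-norm embeddings and $\lambda=0$.

| Reader | Earlier bounds | This paper |
|---|---|---|
| Best probe reader | $1/K$ to $4/K$ | exactly $\Gamma_K\sim\pi^2/(4K)$ |
| Best nested probe reader | $1/K$ to $4/K$ | $\Gamma_K$ to $3.4/K$ for all large $K$ |
| MemPursuit | $1/K$ to $16/K$ | $(4+o(1))/K$ |

### 4.1 Can any probe reader do better?

We construct a pool in which all unseen memories have the same inner products with everything the reader has seen.

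**Theorem 2 (Matching lower bound).** *Let $K\ge1$.*

1. *Let $\lambda=0$ and $d\ge2K+2$. For every deterministic probe reader and every query, there is a pool of $K+2$ memories on which $E_0(S_K)\ge\Gamma_K$.*
2. *Let $\lambda\ge0$, $B\ge1$ and $\varepsilon>0$. For all sufficiently large $d$ and every query, there is a distribution over finite pools on which every randomized probe reader has expected excess at least $\Gamma_K-\varepsilon$. This holds even if each probe returns the best $B$ unselected memories and the reader keeps all of them.*

*Consequently, for $\lambda=0$ the smallest worst-case excess of a probe reader is exactly $\Gamma_K$. For $\lambda>0$, it lies in $[\Gamma_K,(1+\lambda)\Gamma_K]$.*

The pools in part 2 are very large, because each distractor is replaced by a dense cluster of near-duplicates.

### 4.2 How far is MemPursuit from the limit?

**Theorem 3 (Worst case of MemPursuit).**

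1. *For every $\lambda\ge0$, query and pool, MemPursuit satisfies*
$$E_\lambda(S_K)\le(1+\lambda)\,\frac{4+O(K^{-1/2})}{K},$$
*with an absolute implied constant.*
2. *Let $0<\varepsilon\le1/20$ and $0\le\lambda\le\varepsilon^4/100$. For all sufficiently large $K$, there are a query and a pool on which MemPursuit has*
$$E_\lambda(S_K)\ge\frac{4}{(1+6\varepsilon)^2K}.$$
*No ties occur. When $\lambda=0$, the pool has $K+2$ memories.*

**The available improvement is $16/\pi^2$.** For $\lambda=0$, the ratio of MemPursuit's worst-case excess to $\Gamma_K$ tends to $16/\pi^2$. Equivalently, SpiralPursuit reaches the same guarantee with asymptotically about 38% fewer memories. At $\lambda=10^{-10}$, taking $\varepsilon=0.01$ still gives a lower bound of $3.55/K$ for large $K$.

**The bounds also apply to the budgeted objective.** For $\lambda=0$, each lower bound compares the reader with a set of only two memories. For $K\ge2$, the results therefore remain true if $J_0(\mathcal C)$ is replaced by the loss of the best $K$-memory context.

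### 4.3 Is nesting responsible for the gap?

MemPursuit serves all budgets with one ordering, whereas SpiralPursuit depends on $K$. This difference does not account for the whole gap. The *averaged reader* uses the classical Frank–Wolfe probes

$$
p_1=q,\qquad p_{t+1}=q-\frac{2}{t(t+1)}\sum_{s\le t}s\,x_s,
$$

with $x_s$ chosen as in Section 3.2 and with the same lifting when $\lambda>0$.

**Proposition 4 (A nested improvement).** *The averaged reader is nested. For every $\lambda\ge0$ and all $K$ above an absolute constant, its worst-case excess is at most $3.4(1+\lambda)/K$.*

Here the refit appears only in the evaluation of $J_\lambda(S_K)$ and never affects a probe.

## 5 Related Work

**Greedy convex approximation.** MemPursuit is a fully corrective Frank–Wolfe method (Frank and Wolfe, 1956; Holloway, 1974). The usual analysis in terms of the diameter gives $16/K$, and orthonormal pools give the lower bound $1/K$ (Jaggi, 2013; Lan, 2013). Lee et al. (1996) prove $4/K$ for a relaxed greedy rule, which is a probe reader on unit vectors. Garber and Wolf (2021) study a related nearest-extreme-point oracle. Maurey's sampling argument (Pisier, 1981) gives $1/K$ when the whole pool can be inspected. Theorem 2 shows that this value is unattainable with $K\ge2$ searches.

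**Lower bounds for linear oracles.** Recent work studies which convergence exponents are possible on strongly convex or smooth sets (Halbey et al., 2026; Pokutta, 2026; arXiv:2612.16902). Our question concerns arbitrary sets of unit vectors, where the exponent is known. To our knowledge, neither the exact minimax value nor the sharp constant for full correction had been determined there.

**Exactly optimal methods.** Kim and Fessler (2016) and Drori (2017) obtained matching bounds for unconstrained smooth convex minimization. We borrow from Drori and Taylor (2020) the idea of pairing a fixed-coefficient method with an instance defined by orthogonality conditions. The resisting oracle in Theorem 2 follows Nemirovski and Yudin (1983), and the random rotation follows Woodworth and Srebro (2016).

## 6 Conclusion

For unit-norm embeddings without a ridge penalty, $K$ inner-product searches can guarantee excess $\Gamma_K$ and no less. SpiralPursuit attains this value, and MemPursuit's worst case exceeds it by an asymptotic factor of $16/\pi^2$. These are high-dimensional, worst-case statements about reconstruction, and they do not predict answer accuracy. Theorem 2 does not cover readers that inspect the whole pool, and the lower bound in Theorem 3 needs budgets far above those used in practice. The best asymptotic constant for nested readers remains open between $\pi^2/4$ and $3.4$.

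## References

- Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 2017.
- Y. Drori and A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming*, 2020.
- Q. Feng and J. Fan. Recall what is missing: composing evidence from long-term agent memory. arXiv:2610.15642, 2026.
- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
- D. Garber and N. Wolf. Frank-Wolfe with a nearest extreme point oracle. arXiv:2102.02029, 2021.
- J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
- C. Holloway. An extension of the Frank and Wolfe method of feasible directions. *Mathematical Programming*, 1974.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
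- D. Kim and J. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 2016.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- W. S. Lee, P. Bartlett and R. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory*, 1996.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.

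## Appendix A: Theoretical Analysis

### A.1 Setup and a reconstruction identity

**Removing the ridge.** Give each memory a private unit coordinate vector $\mathbf e_m$, and set

$$
\tilde f(m)=\frac{(f(m),\sqrt\lambda\,\mathbf e_m)}{\sqrt{1+\lambda}},\qquad \tilde q=\frac{(q,0)}{\sqrt{1+\lambda}}.
$$

The lifted memories have unit norm, and their unregularized loss is $J_\lambda/(1+\lambda)$. A probe built from $\tilde q$ and selected memories vanishes on the private coordinates of unselected memories. Submitting its first $d$ coordinates therefore gives the correct answer in the lifted pool. MemPursuit with ridge $\lambda$ is exactly MemPursuit without ridge on this pool. None of our upper-bound proofs uses $\|q\|=1$, so it suffices to give them for $\lambda=0$.

**Coefficient sums.** Let $\omega=1+i\tau=e^{i\theta}/\cos\theta$. The definition of $\theta$ says that $\operatorname{Im}\omega^K=1$. Summing (2) gives $\sum_{t>s}(a_t+ib_t)=i(1-\omega^{K-s})$ for $0\le s\le K$. Hence, for $1\le s\le K$,

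$$
\sum_{t=1}^Ka_t=1,\qquad \sum_{t>s}a_t=\frac{b_s}{\tau},\qquad \sum_{t>s}b_t=1-\frac{a_s}{\tau}. \tag{5}
$$

Also, $\sum_t(a_t^2+b_t^2)=\tau^2\sum_{j=0}^{K-1}(1+\tau^2)^j=\Gamma_K$.

**Lemma A.1 (Reconstruction identity).** *Let $x_1,\dots,x_K$ be any unit vectors, and define $p_t,u_t,v_t$ by (3) and (4). For all vectors $q$ and $z$,*

$$
\|q-u_K\|^2-\|q-z\|^2=\Gamma_K-2\sum_ta_t\langle x_t-z,p_t\rangle-\|z-v_K\|^2. \tag{6}
$$

*Proof.* We have $a_tp_t=a_tq-\sum_{s<t}(a_sa_t+b_sb_t)x_s$. By (5),

$$
\sum_ta_tp_t=q-\sum_s\Big(\frac{a_sb_s}{\tau}+b_s-\frac{a_sb_s}{\tau}\Big)x_s=q-v_K.
$$

Expanding $\|u_K\|^2+\|v_K\|^2$ and using $\|x_t\|=1$ gives

$$
2\sum_ta_t\langle x_t,p_t\rangle=2\langle q,u_K\rangle-\|u_K\|^2-\|v_K\|^2+\Gamma_K.
$$

Subtract $2\sum_ta_t\langle z,p_t\rangle=2\langle z,q-v_K\rangle$ and complete the squares. ∎

### A.2 Proof of Proposition 1

Let $z$ be the projection of $q$ onto the convex hull of the pool. The set $S_t$ contains all earlier selections and the best remaining memory for $p_t$. Thus $x_t$ maximizes $\langle\cdot,p_t\rangle$ over the whole pool, and $\langle x_t-z,p_t\rangle\ge0$. By (5), $u_K$ is a convex combination of selected embeddings. Equation (6) now gives $E_0(S_K)\le\Gamma_K$.

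For the estimates, put $\varphi=\pi/2-K\theta$, so that $\cos\varphi=\cos^K\theta$ and $\Gamma_K=\tan^2\varphi$. The function $-\ln(\cos x)/x^2$ increases on $(0,\pi/2)$, because its power series has nonnegative coefficients. Hence $\cos(\sqrt K\theta)\le\cos^K\theta$, which gives $\varphi\le\sqrt K\theta$. It follows that $\theta\ge\pi/(2(K+\sqrt K))$. By (1),

$$
\Gamma_K\ge K\theta^2\ge\frac{\pi^2}{4(\sqrt K+1)^2}.
$$

Finally, $\sin K\theta\ge2K\theta/\pi$, so $\tan\varphi\le\varphi/\sin K\theta\le\pi/(2\sqrt K)$. ∎

### A.3 Proof of Theorem 2

We first construct vectors for which both subtracted terms in (6) vanish. Set

$$
h_t=\frac{\tau b_t}{a_t}=\tan\theta\,\tan((K-t)\theta),\qquad \sigma_1=1,\qquad \sigma_{t+1}=\sigma_t\sqrt{1-h_t^2}.
$$

Since $(K-t+1)\theta<\pi/2$, we have $0\le h_t<1$. Given orthonormal vectors $e_1,\dots,e_{K+1}$ orthogonal to $q$, define

$$
x_t=\sum_{s<t}h_s\sigma_se_s+\sigma_te_t,\qquad z=\sum_{s\le K}h_s\sigma_se_s,\qquad z^\pm=z\pm\sigma_{K+1}e_{K+1}. \tag{7}
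$$

The vectors $x_1,\dots,x_K,z^+,z^-$ are distinct and have unit norm. For each $t$, the vectors $x_t,\dots,x_K,z^\pm$ agree in the coordinates $e_1,\dots,e_{t-1}$.

**Lemma A.2 (Extremal configuration).** *The vectors in (7) satisfy*
$$\operatorname{dist}(q,\operatorname{conv}\{x_1,\dots,x_K\})^2=\|q-z\|^2+\Gamma_K.$$

*Proof.* Define $p_t,u_t,v_t$ from these $x_t$ by (3) and (4). By (5),

$$
\langle v_K,e_t\rangle=\sigma_t\big(b_t+h_t(1-a_t/\tau)\big)=\sigma_th_t,
$$

so $v_K=z$. The probe $p_t$ lies in the span of $q,e_1,\dots,e_{t-1}$, which is orthogonal to $x_t-z$. Equation (6) therefore gives $\|q-u_K\|^2=\|q-z\|^2+\Gamma_K$.

It remains to show that $u_K$ is the projection of $q$. Put $R_t=\operatorname{Re}\,(a_t+ib_t)^{-1}=a_t/(a_t^2+b_t^2)$. By (5),

$$
\langle u_K,e_t\rangle=\sigma_t(a_t+h_tb_t/\tau)=\sigma_t/R_t.
$$

By (2), $R_{t+1}=\operatorname{Re}\big(\omega/(a_t+ib_t)\big)=(1+h_t)R_t$. Thus, for $t<K$,

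$$
\langle x_{t+1}-x_t,u_K\rangle=-\frac{(1-h_t)\sigma_t^2}{R_t}+\frac{(1-h_t^2)\sigma_t^2}{(1+h_t)R_t}=0.
$$

So $q-u_K$ is orthogonal to all differences of the $x_t$, and $u_K$ lies in their convex hull. ∎

**Deterministic readers.** When the reader submits its $t$-th probe, choose a unit vector $e_t$ orthogonal to $q$, to $e_1,\dots,e_{t-1}$, and to the first $t$ probes. Answer with $x_t$. At the end, choose $e_{K+1}$ orthogonal to $q$, to $e_1,\dots,e_K$, and to all $K$ probes. Dimension $2K+2$ suffices.

Let the pool be $(x_1,\dots,x_K,z^+,z^-)$. The $t$-th probe is orthogonal to $e_s$ for all $s\ge t$. All unselected memories therefore tie, and $x_t$ is the correct answer. Since $z=(z^++z^-)/2$, Lemma A.2 gives $E_0(S_K)\ge\Gamma_K$.

**Randomized readers.** Draw $e_1,\dots,e_{K+1}$ as a uniformly random orthonormal frame in $q^\perp$. Put $r_t=4\eta(K+1-t)$. Take $\eta>0$ so small that $r_1\le1$ and all pairwise angles among $x_1,\dots,x_K,z^\pm$ exceed $3r_1$. These angles depend only on $K$.

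Fix a finite ordered set $\mathcal N$ of unit vectors with at least $KB$ points in every spherical cap of angular radius $\eta$. For $t\le K$, let $\mathcal C_t$ consist of the points of $\mathcal N$ within angle $r_t$ of $x_t$. Let $\mathcal C_{K+1}$ contain $N$ copies each of $z^+$ and $z^-$. The pool lists $\mathcal C_1,\dots,\mathcal C_{K+1}$ in order.

Consider a truncated run in which probe $t$ is answered from $\mathcal C_1\cup\dots\cup\mathcal C_t$ only. In this run, $p_t$ depends only on $e_1,\dots,e_{t-1}$ and the reader's randomness. Conditioned on these, each $e_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension $d-t$. Hence the conditional expectation of $\langle p_t,e_s\rangle^2$ is at most $\|p_t\|^2/(d-K)$. By Markov's inequality, the event

$$
|\langle p_t,e_s\rangle|\le d^{-1/4}\|p_t\|\quad\text{for all }t\le K\text{ and }s\ge t
$$

fails with probability at most $K(K+1)\sqrt d/(d-K)$. We show that, on this event and for large $d$, the truncated run equals the true run.

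Suppose the runs agree before round $t$. A zero probe is answered from $\mathcal C_1$ in both. Otherwise, let $\vartheta$ be the angle between $p_t$ and $x_t$. By (7) and uniform continuity of $\arccos$, the angles from $p_t$ to $x_{t+1},\dots,x_K,z^\pm$ are within $\eta$ of $\vartheta$. In particular, $3r_1<\angle(x_t,z^+)\le2\vartheta+\eta$, so $\vartheta>r_1$.

Move from $x_t$ toward $p_t$ through angle $r_t-\eta$, and take the cap of radius $\eta$ around the resulting point. It contains at least $B$ unselected members of $\mathcal C_t$, each at angle at most $\vartheta-r_t+2\eta$ from $p_t$. Every member of a later cluster is at angle at least $\vartheta-\eta-r_{t+1}=\vartheta-r_t+3\eta$. The two runs therefore agree in round $t$.

On this event, every returned memory is within distance $r_1$ of some $x_t$. The distance in Lemma A.2 lies in $[1,2]$, so the returned set has loss at least $\|q-z\|^2+\Gamma_K-4r_1$. Uniform weights on $\mathcal C_{K+1}$ have loss $\|q-z\|^2+\lambda/(2N)$. Off the event, the excess is nonnegative. Choosing $\eta$ small, and then $N$ and $d$ large, proves part 2. The final statement follows with Proposition 1. ∎

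### A.4 Proof of Theorem 3

#### Upper bound

Let $z$ be the projection of $q$ onto the hull of the pool, and let $y_t$ be its projection onto the hull of $S_t$. Write

$$
r_t=q-y_t,\qquad E_t=E_0(S_t),\qquad \xi_t=\langle z,y_t-z\rangle.
$$

The projection inequalities and $\|z\|\le1$ give

$$
\xi_t^2\le\|y_t-z\|^2\le E_t,\qquad \|y_{t+1}-y_t\|^2\le E_t-E_{t+1}.
$$

We also have $\langle z-y_t,r_t\rangle=\frac12(E_t+\|y_t-z\|^2)$. Since $y_1$ maximizes similarity to $q$, we have $E_1\le1$.

We may assume $E_K>0$. Then $\langle z,r_t\rangle>\langle y_t,r_t\rangle$, while every selected memory scores at most $\langle y_t,r_t\rangle$. The next selection $x$ therefore satisfies $\langle x,r_t\rangle\ge\langle z,r_t\rangle$. After the refit, $\langle x,r_{t+1}\rangle\le\langle y_{t+1},r_{t+1}\rangle$. Thus

$$
\|y_{t+1}-y_t\|\ge\langle x,r_t-r_{t+1}\rangle\ge\langle z,r_t\rangle-\langle y_{t+1},r_{t+1}\rangle\ge\xi_{t+1}-\xi_t+\tfrac12(E_{t+1}+\xi_{t+1}^2).
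$$

Applying $s^2\ge4s/t-4/t^2$ to $s=\|y_{t+1}-y_t\|$ yields

$$
E_t-E_{t+1}\ge\frac2t(E_{t+1}+\xi_{t+1}^2)+\frac4t(\xi_{t+1}-\xi_t)-\frac4{t^2}.
$$

Multiply by $t(t+1)$ and put $V_t=t(t+1)E_t+4(t+1)\xi_t$. Then

$$
V_{t+1}-V_t\le4+\frac4t+4\xi_{t+1}-2(t+1)\xi_{t+1}^2\le4+\frac6t.
$$

Since $V_1\le10$, summation gives $KE_K\le4+4\sqrt{E_K}+O(\log(2K)/K)$. Using $E_K\le1$ first gives $E_K=O(1/K)$. Substituting this back gives $KE_K\le4+O(K^{-1/2})$. ∎

#### Lower bound

Fix $\varepsilon$ and let $K$ be large. Implied constants may depend on $\varepsilon$, but not on the round.

**Construction.** Set

$$
w=\lfloor\varepsilon^3K/10\rfloor,\quad \ell=\varepsilon w,\quad \rho=1-\frac1\ell,\quad \beta=\frac{1+\rho}2,\quad \mu=\frac{\varepsilon^4}{100},\quad \kappa=\frac{\mu+\lambda}{1-\mu}\le\frac{\varepsilon^4}{40}.
$$

Note that $\ell=\Theta(K)$ and $\beta\to1$. For orthonormal $(e_j)_{j\in\mathbb Z}$, define

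$$
g_s=\sqrt\beta\Big(e_s-\frac1\ell\sum_{j<s}\rho^{s-1-j}e_j\Big).
$$

Summing geometric series shows that their Gram matrix $T$ has

$$
T_{ss}=1,\qquad T_{sj}=-\frac{\rho^{|s-j|-1}}{2\ell}\quad(s\ne j).
$$

If $h$ is supported on $\{0,\dots,n\}$, the $e_n$-coordinate of $\sum_sh_sg_s$ is $\sqrt\beta h_n$. Since $T$ is invariant under reversing the indices,

$$
h^\top Th\ge\beta\max(h_0^2,h_n^2). \tag{8}
$$

Let $A=4/(1+5\varepsilon)^2$, $c_0=-K^{-2}$, and $c_s=A/(s+\varepsilon K)$ for $s\ge1$. For $1\le s\le K$,

$$
\frac2K\le c_s\le\frac4{\varepsilon K},\qquad c_{s+1}\ge\rho c_s,\qquad c_s-c_{s+1}\ge\frac{c_{s+1}^2}A. \tag{9}
$$

Take further orthonormal vectors $e'_0,\dots,e'_{K-1},e^\circ,e^*$, orthogonal to all $e_j$. Define $K$ chain memories and the query by

$$
f(m_s)=\sqrt{1-\mu}\,g_s+\sqrt\mu\,e'_s\quad(0\le s<K),\qquad q=-\frac{1-\mu}{2\sqrt\mu}\sum_{s=0}^{K-1}c_se'_s+\zeta e^\circ.
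$$

Since $\sum_sc_s^2=O(1/K)$, we can choose $\zeta$ so that $\|q\|=1$. Add $N$ copies each of $e^*$ and $-e^*$, with $N=1$ if $\lambda=0$ and $N=K^2$ otherwise. The query and memories span a finite-dimensional space, and $J_\lambda(\mathcal C)\le1+O(K^{-2})$.

Weights $\alpha$ on the chain have loss $1+(1-\mu)Q(\alpha)$, where

$$
Q(\alpha)=\alpha^\top(T+\kappa I)\alpha+c^\top\alpha.
$$

**Selection order.** We claim that MemPursuit selects $m_0,\dots,m_{K-1}$ in order. Only $m_0$ has positive query similarity, so it comes first.

Suppose $m_0,\dots,m_t$ have been selected, with $t\le K-2$. Let $\alpha$ be the refit, $\phi=\nabla Q(\alpha)$ and $\nu=\alpha^\top\phi$. Optimality gives $\phi_s\ge\nu$ for $s\le t$, with equality when $\alpha_s>0$. The memories $\pm e^*$ have residual score zero. For $s>t$, the score of $m_s$ is $-(1-\mu)\phi_s/2$, where

$$
\phi_s=c_s-\rho^{s-t-1}M,\qquad M=\frac1\ell\sum_{j=0}^t\rho^{t-j}\alpha_j.
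$$

If $M>c_{t+1}$, then $\phi_{t+1}<0$, and (9) gives $\phi_s\ge\rho^{s-t-1}\phi_{t+1}>\phi_{t+1}$ for $s>t+1$. In that case $m_{t+1}$ is the unique next selection. We assume $M\le c_{t+1}$ and derive a contradiction.

**A window inequality.** For $1\le n\le t+1$, let $\mathcal I=\{t-n+1,\dots,t\}$ and $Z=n+2\ell-1$. Define $\bar\psi_j=j-t+n+\ell-1$ on $\mathbb Z$. Let $\psi$ equal $\bar\psi$ on $\mathcal I$ and zero elsewhere. Then $0\le\psi_j\le Z$ and $\sum_j\psi_j=nZ/2$. From $\sum_{k\ge0}\rho^k=\ell$ and $\sum_{k\ge0}k\rho^k=\ell(\ell-1)$, we obtain

$$
\sum_{k\ge0}\rho^k\bar\psi_{t-n-k}=0,\qquad \sum_{k\ge0}\rho^k\bar\psi_{t+1+k}=\ell Z. \tag{10}
$$

On $\mathbb Z$, the matrix $T$ is symmetric Toeplitz with zero row sums, so $T\bar\psi=0$. By (10), $(T\psi)_s=Z\rho^{t-s}/2$ for $s\in\mathcal I$. Outside $\mathcal I$, we have $(T\psi)_s\le0$. Hence $2\alpha^\top T\psi\le\ell ZM$. Expanding the right side of $\nu\sum_j\psi_j\le\psi^\top\phi$ now gives

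$$
\nu\le\max_{s\in\mathcal I}c_s+\frac{2\ell M+4\kappa}{n}. \tag{11}
$$

**Early rounds.** Suppose $t<w$, and take $n=t+1$. Put $\chi=\sum_j\psi_je_j$. The first identity in (10) gives $\langle g_s,\chi\rangle=\sqrt\beta\,\ell$ for $0\le s\le t$. Also, $\|\chi\|^2\le n(w+\ell)^2$. By Cauchy–Schwarz,

$$
\alpha^\top T\alpha\ge\frac{\beta\ell^2}{n(w+\ell)^2}\ge\frac{\varepsilon^2}{2n}.
$$

Therefore $\nu\ge2\alpha^\top T\alpha+c_0\ge\varepsilon^2/n+c_0$. Combining this with (11) and $M\le c_1$ yields

$$
\varepsilon^2\le n(c_1-c_0)+2\ell c_1+4\kappa\le2wc_1+4\kappa\le0.8\,\varepsilon^2+0.1\,\varepsilon^4,
$$

a contradiction.

**Later rounds.** Suppose $t\ge w$, and take $n=w$. We have $c_{t-w+1}\le(1+\varepsilon)c_{t+1}$, $2\ell M/w\le2\varepsilon c_{t+1}$ and $4\kappa/w\le2\varepsilon/K\le\varepsilon c_{t+1}$. Thus (11) gives

$$
\nu\le(1+4\varepsilon)c_{t+1}. \tag{12}
$$

If $\alpha_0>0$, then $\nu=\phi_0\ge2\alpha_0+c_0-1/\ell$. Hence $\alpha_0=O(1/K)$.

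Now shift the weights one place along the chain, keeping $\alpha_0$ fixed. That is, set $\alpha'_0=\alpha_0$, $\alpha'_1=0$ and $\alpha'_{s+1}=\alpha_s$ for $1\le s\le t$. The quadratic part of $Q$ changes only through the cross terms with index $0$, and it increases by at most $\alpha_0/\ell^2=O(K^{-3})$. By (9),

$$
Q(\alpha)-Q(\alpha')\ge(1-\alpha_0)\frac{c_{t+1}^2}A-O(K^{-3})=(1-o(1))\frac{(1+5\varepsilon)^2c_{t+1}^2}4.
$$

On the other hand, $\phi_{t+1}\ge0$ by assumption, so $\phi^\top(\alpha'-\alpha)\ge-\nu\alpha_t$. Expanding $Q$ at $\alpha$ and applying (8) and (12) gives

$$
Q(\alpha)-Q(\alpha')\le\nu\alpha_t-\beta\alpha_t^2\le\frac{(1+4\varepsilon)^2c_{t+1}^2}{4\beta}.
$$

These bounds are incompatible for large $K$. This proves the claimed selection order.

**Final loss.** By (8), any convex weights on the chain satisfy

$$
Q(\alpha)\ge\beta\alpha_0^2+c_0\alpha_0+c_K(1-\alpha_0)\ge c_K-O(K^{-2}).
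$$

For large $K$, it follows that

$$
E_\lambda(S_K)\ge\frac{4(1-\mu)}{(1+5\varepsilon)^2(1+\varepsilon)K}-O(K^{-2})\ge\frac4{(1+6\varepsilon)^2K}.\qquad\blacksquare
$$

### A.5 Proof of Proposition 4

Let $z$ be the projection of $q$ onto the hull of the pool, and put $Y_t=\sum_{s\le t}s(x_s-z)$. For $t\ge2$, the inequality $\langle x_t-z,p_t\rangle\ge0$ rearranges to

$$
-t^2(t-1)\langle x_t-z,q-z\rangle\le t^2\|x_t-z\|^2+\|Y_{t-1}\|^2-\|Y_t\|^2. \tag{13}
$$

For $t=1$, both sides vanish.

Set $k=3.4$, $\psi_t=Ce^{-kt/K}$ for $t\le K$, and $\psi_{K+1}=0$. Choose $C$ so that the weights $\alpha_t=t^2(t-1)\psi_t/2$ sum to one. Define

$$
y=\sum_t\alpha_tx_t,\qquad \delta_t=\psi_t-\psi_{t+1}>0,\qquad D=\sum_t\delta_t\|Y_t\|^2.
$$

Multiply (13) by $\psi_t$ and sum. Since $\|x_t-z\|^2\le1-2\langle z,x_t-z\rangle$ and $\|z\|\le1$,

$$
E_0(S_K)\le\|y-z\|^2+\sum_tt^2\psi_t+2\Big\|\sum_tt^2\psi_t(x_t-z)\Big\|-D. \tag{14}
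$$

Summation by parts and Cauchy–Schwarz give $\|y-z\|^2\le RD$ and $\|\sum_tt^2\psi_t(x_t-z)\|^2\le R'D$, where

$$
R=\sum_t\frac{t^2\big((t-1)\psi_t-(t+1)\psi_{t+1}\big)^2}{4\delta_t},\qquad R'=\sum_t\frac{\big(t\psi_t-(t+1)\psi_{t+1}\big)^2}{\delta_t}.
$$

Both quantities depend only on $K$.

Let $I_j=\int_0^1s^je^{-ks}\,ds$. Riemann sums give $CK^4\to2/I_3$ and $K\sum_tt^2\psi_t\to2I_2/I_3$. For $t<K$, we have $\psi_{t+1}=\psi_t(1-k/K+O(K^{-2}))$. Treating the term $t=K$ separately, we obtain $R'=O(K^{-2})$ and

$$
R\to\frac1{2I_3}\Big(e^{-k}+\frac1k\int_0^1s^2(ks-2)^2e^{-ks}\,ds\Big)=\frac{2I_2}{kI_3}=:R_\infty.
$$

The equality uses $kI_4=4I_3-e^{-k}$. Direct integration gives

$$
k^3(kI_3-2I_2)=2-e^{-k}(k^3+k^2+2k+2)=2-59.664\,e^{-3.4}>0,
$$

because $e^{3.4}>29.9$. Thus $R_\infty<1$. For large $K$, (14) becomes

$$
E_0(S_K)\le\sum_tt^2\psi_t+2\sqrt{R'D}-(1-R)D\le\sum_tt^2\psi_t+\frac{R'}{1-R}=\frac{kR_\infty+o(1)}K\le\frac{3.4}K.\qquad\blacksquare
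$$
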